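\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ufun}{\mathscr{F}}
\newcommand{\uspace}{\mathscr{S}}
\newcommand{\utime}{\mathscr{T}}
\newcommand{\Sf}{S_{\rightarrow}}
\newcommand{\Sr}{S_{\leftarrow}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Escaping Saddle Points via Perturbed Cyclic Coordinate Algorithms:\\
The Dimension Dependence Is $\exp(\Theta(\sqrt{\log d}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}
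\maketitle

\begin{abstract}
We determine how fast randomly perturbed cyclic block coordinate methods escape saddle points. For one or two blocks, the known bounds are polylogarithmic in the dimension $d$. We show that this pattern ends at three blocks. For any fixed number of blocks, the perturbed cyclic gradient, proximal point and exact minimization algorithms find an $\epsilon$-second-order stationary point in $\epsilon^{-2}\exp(O(\sqrt{\log(d/\epsilon)}))$ sweeps. Conversely, they can require $\exp(\Omega(\sqrt{\log d}))$ sweeps when all other parameters are constants. The lower bound needs three blocks for gradient updates and five for the other two, and it also covers classical cyclic coordinate descent. Reversing the order on every second sweep restores the bound $O(\epsilon^{-2}\log^4(d/\epsilon))$.
\end{abstract}

\section{Introduction}

Many nonconvex models in machine learning are fitted by cycling through groups of variables and updating one group at a time. Examples are alternating least squares for tensor decomposition \cite{kolda}, coordinate ascent variational inference \cite{blei,pati} and coordinate descent for regularized regression \cite{wright}. All of these typically use more than two blocks. Their standard guarantees are first-order, so they do not distinguish a local minimum from a saddle point. The distinction matters, since in problems such as orthogonal tensor decomposition and matrix completion it is second-order stationarity that implies global optimality \cite{ge2015,ge2016}. This paper asks how long a cyclic method needs to escape a saddle point.

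The answer is well understood for methods that update all variables at once. Randomly initialized gradient descent (GD) avoids strict saddles almost surely \cite{lee}, but it may need exponential time to do so \cite{du}. Jin et al.\ \cite{jin2017,jin2021} proved that GD with occasional random perturbations reaches an $\epsilon$-second-order stationary point (Definition \ref{def:sosp}) in $O(\epsilon^{-2}\log^4(d/\epsilon))$ iterations. Polylogarithmic dependence on $d$ was later obtained for accelerated methods \cite{jin2018,zhangli} and for Riemannian methods \cite{criscitiello}. Building on the active strict saddles of Davis and Drusvyatskiy \cite{dd}, Huang and Zhu \cite{hz} and Davis et al.\ \cite{ddd} gave bounds of the same form for proximal methods.

Much less is known about coordinate methods. Asymptotic avoidance of strict saddles holds for cyclic gradient updates \cite{lee}, for two-block alternating minimization \cite{lizhutang}, and for randomized coordinate descent \cite{chenlilu}; see \cite{qiu} for a recent avoidance framework for stochastic methods. The closest work to ours is by Lu, Hong and Wang \cite{lu}, who treated \emph{two} blocks. Their preprint gives $O(\epsilon^{-7/3}\operatorname{polylog}d)$ iterations for perturbed alternating gradient descent, and the conference version improves the exponent to $2$. Bornstein et al.\ \cite{bornstein} studied an asynchronous variant whose step size and complexity depend on the delay. To our knowledge, it has been open whether cyclic methods with three or more blocks, at their usual step sizes or with exact minimization, escape saddle points as efficiently as GD.

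We settle this question. We start from the idea of Huang and Zhu \cite{hz} that the analysis of perturbed GD can be carried out for an update operator $S$ that is not a gradient step. Sufficient decrease confines two nearby runs to a small ball, and the Jacobian $\nabla S$ pushes them apart. Their coupling argument bounds the powers of $\nabla S$ by the powers of its top eigenvalue. The Jacobian of a cyclic sweep can be far from normal, and then no such bound holds. We replace it with a lower bound on transient growth, and we show that the resulting loss is real. Our {\bf main contributions} are as follows.
\begin{enumerate}
\item We prove that three perturbed cyclic algorithms find an $\epsilon$-second-order stationary point in $\epsilon^{-2}\exp(O(\sqrt{\log(d/\epsilon)}))$ sweeps for any fixed number of blocks. With as many as $d$ blocks, the bound is still $\epsilon^{-2}(d/\epsilon)^{o(1)}$.
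\item We prove a lower bound of $\exp(\Omega(\sqrt{\log d}))$ sweeps, for every fixed step size and every schedule of isotropic perturbations of radius at most $d^{1/4}$. Hence no polylogarithmic bound holds for these methods.
\item We prove that alternating forward and backward sweeps gives a polylogarithmic bound for any number of blocks.
\end{enumerate}

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\BB_x(r)$ for the closed ball of radius $r$ around $x$. A vector is split into blocks as $x=(x^1,\dots,x^m)$, and $\nabla_if$ is the $i$th block of $\nabla f$. The block diagonal and strictly block lower triangular parts of a matrix $H$ are $H_{\rm diag}$ and $H_{\rm low}$. Logarithms are natural unless a base is shown.

\section{Perturbed Cyclic Algorithms}\label{sec:algs}

We minimize $f:\RR^d\to\RR$ under the following assumption, which is in force throughout.

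\begin{assumption}\label{ass}
The function $f$ is $C^2$ and bounded below. For all $x,y$ we have $\norm{\nabla^2f(x)}\le L$ and $\norm{\nabla^2f(x)-\nabla^2f(y)}\le\rho\norm{x-y}$.
\end{assumption}

A \emph{sweep} maps $x$ to $y=\Sf(x)$ by computing $y^1,\dots,y^m$ in this order. Cyclic gradient descent (CGD) uses
\begin{equation}
y^i=x^i-\eta\nabla_if(y^{<i},x^{\ge i}),\qquad 0<\eta\le 1/L .
\end{equation}
The cyclic proximal point method (CPP) uses
\begin{equation}
y^i=\argmin_u\ f(y^{<i},u,x^{>i})+\frac1{2\eta}\norm{u-x^i}^2,\qquad 0<\eta\le1/(2L).
\end{equation}
Cyclic exact minimization (CEM) uses
\begin{equation}
y^i=\argmin_u\ f(y^{<i},u,x^{>i}).
\end{equation}
For CEM only, we assume that $f$ is $\sigma$-strongly convex in each block separately. For CGD and CPP we put $\sigma=1/\eta$. We also put
\[
\ell=\lceil\log_2(m+1)\rceil,\qquad K=2+\ell L/\sigma .
\]
The sweep in the opposite order is denoted by $\Sr$.

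Algorithm \ref{alg} adds perturbations in the manner of \cite{jin2017,hz}. We call it \textbf{cyclic} when $S=\Sf$, and \textbf{symmetric} when $S=\Sr\circ\Sf$.

\begin{algorithm}[H]
\caption{Perturbed Cyclic Algorithms}\label{alg}
\begin{algorithmic}
\REQUIRE $x_0$, tolerance $\epsilon$, radius $r$, time interval $\utime$, threshold $\ufun$.
\STATE $x\leftarrow x_0$
\LOOP
\IF{$\norm{\Sf(x)-x}>\epsilon/(\sigma K)$}
\STATE $x\leftarrow S(x)$
\ELSE
\STATE $\tilde x\leftarrow x$;\quad $x\leftarrow S^{\utime}(\tilde x+\xi)$ with $\xi\sim\text{Uniform}(\BB_0(r))$
\STATE \textbf{if} $f(x)>f(\tilde x)-\ufun/2$ \textbf{then return} $\tilde x$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm never forms a full gradient. By Lemma \ref{lem:decrease}, a short sweep already certifies that $\norm{\nabla f(x)}\le\epsilon$.
\end{remark}

\section{Strict Saddles and the Jacobian of a Sweep}

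We use the standard target, which does not depend on the algorithm.

\begin{definition}[$\epsilon$-second-order stationary point \cite{np}]\label{def:sosp}
A point $x$ is an $\epsilon$-second-order stationary point if $\norm{\nabla f(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.
\end{definition}

Let $z_k=(y^{\le k},x^{>k})$ be the intermediate points of a sweep, so $z_0=x$ and $z_m=y$. With the constants in Table \ref{tab}, all three updates are characterized by
\begin{equation}\label{eq:opt}
\alpha(y^i-x^i)+\nabla_if(z_{i-1+\chi})=0,\qquad i=1,\dots,m.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Algorithm & $\alpha$ & $\chi$\\
\midrule
CGD & $1/\eta$ & $0$\\
CPP & $1/\eta$ & $1$\\
CEM & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{The constants in \eqref{eq:opt}.}\label{tab}
\end{table}

Locally, the difference of two runs follows a Gauss--Seidel iteration for the Hessian. The error depends only logarithmically on the number of blocks.

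\begin{lemma}[Linearization]\label{lem:lin}
Fix $\tilde x$. Let $H=\nabla^2f(\tilde x)$ and $M=\alpha I+\chi H_{\rm diag}+H_{\rm low}$.
\begin{enumerate}
\item We have $\norm H\le\sigma K$, $\norm M\le\sigma K$ and $M+M^\top-H\succeq\sigma I$.
\item Suppose $x,x',\Sf(x),\Sf(x')\in\BB_{\tilde x}(R)$. Then $v=x-x'$ and $v^+=\Sf(x)-\Sf(x')$ satisfy
\[
\norm{M(v^+-v)+Hv}\le5\ell\rho R\,(\norm v+\norm{v^+}).
\]
The same holds for $\Sr$ with $M^\top$ in place of $M$.
\end{enumerate}
\end{lemma}

At a critical point, the Jacobian of $\Sf$ is therefore $J=I-M^{-1}H$. The next lemma shows that three blocks can make the growth rate of $J$ exponentially sensitive to perturbations. Parts 1 and 2 are familiar facts about the pseudospectra of triangular Toeplitz matrices \cite{te}. Part 3 realizes such a matrix by a sweep.

Let $\mathsf N$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $a\in\RR^n$ put $Va=(a,a,a)$. For $v=(v^1,v^2,v^3)$ put $|v|_*^2=\sum_{i<j}\norm{v^i-v^j}^2$.

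\begin{lemma}[A fragile Jacobian]\label{lem:fragile}
For each $h\in(0,1]$ there are $\theta,\mu_*\in(0,1/4]$ and $\varrho<1$ such that the following holds for all $n\ge1$ and $\mu\in(0,\mu_*]$. Let $A=(I-\theta\mathsf N)^{-1}$ and $Z_\mu=I+\mu A$.
\begin{enumerate}
\item $\norm{Z_\mu^t}\le4^n\exp\big(\mu t/(1-\theta/4)\big)$ for all $t\ge0$.
\item There are a unit vector $p$ and a matrix $F_\mu$ with $\norm{F_\mu}\le\mu2^{-n}$ such that $(Z_\mu+F_\mu)p=\zeta_\mu p$, where $\zeta_\mu=1+\mu/(1-\theta/2)$.
\item There is a symmetric $H\in\RR^{3n\times3n}$ with $H_{\rm diag}=hI$, $-hI\preceq H\preceq2hI$ and $\lambda_{\min}(H)\le-\mu/3$, for which $J=I-(I+H_{\rm low})^{-1}H$ satisfies
\[
JV=VZ_\mu\qquad\text{and}\qquad|Jv|_*\le\varrho|v|_*\ \text{ for all }v.
\]
\end{enumerate}
\end{lemma}

\section{Main Results}

Let $0<\epsilon\le\sigma^2/\rho$, $\delta\in(0,1)$ and $\Delta_f\ge\max\{f(x_0)-\inf f,\sqrt{\epsilon^3/\rho}\}$. Define
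\[
T_0=\frac{\sigma\Delta_f}{\epsilon^2},\qquad\gamma=\frac{\sqrt{\rho\epsilon}}\sigma,\qquad\iota=c\log\frac{dKT_0}\delta,
\]
where $c$ is a large absolute constant. Then $1\le1/\gamma\le T_0$. Given an overhead $\Lambda\ge1$, we set
\begin{equation}\label{eq:para}
\utime=\Big\lceil\frac\Lambda\gamma\Big\rceil,\qquad
\uspace=\frac{\sigma}{10^4K^2\ell\rho\utime},\qquad
\ufun=\frac{\sigma\uspace^2}{16\utime},\qquad
r=\min\Big\{\frac{\ufun}{4\epsilon},\sqrt{\frac{\ufun}{2L}}\Big\}.
\end{equation}

\subsection{An Easy Case: Symmetric Sweeps}

A forward sweep followed by a backward sweep acts like a gradient step with a symmetric preconditioner, as in the classical SSOR method \cite{young}. This yields exponential growth near a saddle point.

\begin{theorem}\label{thm:sym}
Run the symmetric version of Algorithm \ref{alg} with any of the three updates, using \eqref{eq:para} with $\Lambda=4K^2\iota$. It stops after $O(K^{12}\ell^2\iota^4T_0)$ sweeps. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.
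\end{theorem}

\subsection{Iteration Complexity of the Three Perturbed Cyclic Algorithms}

We now turn to the usual fixed order.

\begin{theorem}[Upper bound]\label{thm:main}
Let $B=56K$. Run the cyclic version of Algorithm \ref{alg} with any of the three updates, using \eqref{eq:para} with $\Lambda=B^{21}\exp(5\sqrt{\iota\log B})$. It stops after at most
\[
\frac{\sigma\Delta_f}{\epsilon^2}\,\exp\big(C\sqrt{\iota\log K}\big)
\]
sweeps, where $C$ is an absolute constant. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.
\end{theorem}

For fixed $L/\sigma$ we have $K=O(\log(m+1))$. The dependence on $d$ is thus $\exp(O(\sqrt{\log d}))$ for fixed $m$, and $\exp(O(\sqrt{\log d\log\log d}))$ for every $m\le d$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider CGD with $\eta\in(0,1]$ and $m\ge3$, CPP with $\eta\in(0,1/2]$ and $m\ge5$, or CEM with $m\ge5$. There are positive constants $c_0,\rho,\Delta_f,\epsilon_0,d_0$, depending only on $\eta$ and absolute for CEM, such that the following holds. For every $d\ge\max\{d_0,m\}$ there are a partition into $m$ blocks, a function $f$ and a point $x_0$ with these properties.
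\begin{enumerate}
\item Assumption \ref{ass} holds with $L=1$, and $f(x_0)-\inf f\le\Delta_f$. For CEM, $\sigma=1/10$.
\item Let $x_{t+1}=\Sf(x_t+\xi_t)$, where the $\xi_t$ are any random vectors with $\mathbb E[\xi_t\xi_t^\top]\preceq d^{-1/2}I$. With probability at least $1-d^{-1/5}$, no point $x_t$ or $x_t+\xi_t$ with $t<\exp(c_0\sqrt{\log d})$ is an $\epsilon_0$-second-order stationary point.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition on $\xi_t$ allows uniform perturbations of any radius up to $d^{1/4}$, with times and radii chosen adaptively. The theorem concerns these algorithms and is not an oracle lower bound. On the same functions, perturbed GD needs only $O(\log^4d)$ iterations \cite{jin2017}, and the symmetric algorithm needs $\operatorname{polylog}d$ sweeps by Theorem \ref{thm:sym}. Step sizes that shrink with $d$ are not covered.
\end{remark}

\subsection{Proof Sketch}

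The upper bounds follow the ``improve or localize'' and coupling scheme of \cite{jin2021}, applied to the operator $S$ as in \cite{hz}. The first ingredient is deterministic.

\begin{lemma}[Sufficient decrease]\label{lem:decrease}
If $y=\Sf(x)$ or $y=\Sr(x)$, then
\[
f(y)\le f(x)-\frac\sigma2\norm{y-x}^2\qquad\text{and}\qquad\norm{\nabla f(x)}\le\sigma K\norm{y-x}.
\]
\end{lemma}

The second ingredient is new, and it makes no use of the eigenvalues of the Jacobian.

\begin{lemma}[Transient growth]\label{lem:growth}
Let $K\ge2$, $B=56K$, $\gamma\in(0,1]$ and $\iota\ge1$. Let $H=H^\top$ and $M$ be real matrices with $\norm H,\norm M\le K$ and $M+M^\top-H\succeq I$. Let $\utime\ge B^{21}\exp(5\sqrt{\iota\log B})/\gamma$ be an integer. Suppose that $\norm{v_0}=1$, $v_0^\top Hv_0\le-\gamma$ and
\[
\norm{M(v_{t+1}-v_t)+Hv_t}\le(\norm{v_t}+\norm{v_{t+1}})/\utime\qquad(0\le t<\utime).
\]
Then $\max_{t\le\utime}\norm{v_t}>e^\iota$.
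\end{lemma}

The condition on $M$ forces $(v_t)$ to have little content at high frequencies. A nearly band-limited sequence that starts small and becomes large must keep growing. It gains a power of $\gamma\utime$ on each of about $\log(\gamma\utime)$ time scales. For fixed $K$, the total growth is $\exp(\Omega(\log^2(\gamma\utime)))$. A random perturbation must be amplified by about $\sqrt d$, which explains the overhead $\exp(O(\sqrt{\log d}))$.

\begin{lemma}[Escaping a saddle point]\label{lem:escape}
In the setting of Theorem \ref{thm:sym} or \ref{thm:main}, suppose that $\norm{\nabla f(\tilde x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\tilde x))<-\sqrt{\rho\epsilon}$. For $\xi\sim\text{\rm Uniform}(\BB_0(r))$,
\[
\mathbb P\Big(f(S^{\utime}(\tilde x+\xi))\le f(\tilde x)-\ufun/2\Big)\ge1-2\sqrt d\,(\uspace/r)\,e^{-\iota}.
\]
\end{lemma}

For the lower bound, we show that small time-varying errors can indeed hold the growth to this rate. The idea that small perturbations can redistribute the growth of a matrix product is familiar from work on Lyapunov exponents \cite{bv}. We need the following quantitative construction.

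\begin{lemma}[Suppressing growth]\label{lem:control}
For each $h\in(0,1]$ there is $\mu_0\in(0,\mu_*]$ such that the following holds for all $n\ge2$. There is a direct sum $Z\in\RR^{D\times D}$ of $n\times n$ matrices $Z_\mu$ with $\mu\le\mu_0$, one of which is $Z_{\mu_0}$, with $D=e^{O(n\log n)}$. There are also matrices $E_t$ with $\norm{E_t}\le3\cdot2^{-n}$ such that
\[
a_0=0,\quad\norm{a_{t+1}-(Z+E_t)a_t}\le\omega\ \ (0\le t<T)
\quad\Longrightarrow\quad\max_{t\le T}\norm{a_t}\le e^{O(n^2)}\omega
\]
for all $T\le2^n$. The implied constants depend only on $h$.
\end{lemma}

\begin{remark}
By Lemma \ref{lem:fragile}, a tiny feedback switches a copy of $Z_\mu$ from slow to fast growth. A copy with slightly smaller $\mu$ can therefore take a faint reading of another copy, amplify it, and cancel that copy's state. We repeat this through $O(n)$ levels, and each level costs a factor $e^{O(n)}$. A slowly drifting coordinate then serves as a clock that switches the matrices $E_t$ on and off inside one smooth function.
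\end{remark}

\section{Conclusion and Future Directions}

For a fixed number of blocks, the worst-case dimension dependence of perturbed cyclic methods is $\exp(\Theta(\sqrt{\log d}))$. This holds from three blocks on for gradient updates, and from five blocks on for proximal and exact updates. Sweeping back and forth reduces it to a polylogarithm. Some questions remain.
\begin{enumerate}
\item For $m=d$, the exponents in our two bounds differ by a factor $\sqrt{\log\log d}$. We also have no lower bound for CPP and CEM with three or four blocks.
\item Theorem \ref{thm:main} depends on the accuracy as $\epsilon^{-2-o(1)}$. A larger perturbation radius might remove $\epsilon$ from the overhead.
\item Lemma \ref{lem:growth} only concerns a matrix splitting. It may apply to block proximal methods for nonsmooth problems along the active manifolds of \cite{dd,hz}.
\end{enumerate}

\appendix

\section{Preliminaries on cyclic sweeps}

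The following lemma is the Rademacher--Menshov dyadic argument. Logarithmic factors of this kind appear in the convex analysis of Sun and Hong \cite{sunhong}, through triangular truncation.

\begin{lemma}[Chaining]\label{lem:chain}
Let $g_0,\dots,g_m\in\RR^d$ and $w_1,\dots,w_m\ge0$ satisfy $\norm{g_b-g_a}^2\le\sum_{a<j\le b}w_j$ for all $a<b$. For $\chi\in\{0,1\}$, let $g$ be the vector with blocks $g^i=(g_{i-1+\chi})^i$. Then $\norm{g-g_0}\le\ell(\sum_jw_j)^{1/2}$.
\end{lemma}

\begin{proof}
Write $[k]_p=2^p\lfloor k/2^p\rfloor$. For $k\le m<2^\ell$,
\[
g_k-g_0=\sum_{p=0}^{\ell-1}\big(g_{[k]_p}-g_{[k]_{p+1}}\big).
\]
This splits $g-g_0$ into $\ell$ vectors, one for each $p$. For fixed $p$, every nonzero increment is $g_{a+2^p}-g_a$ with $a$ a multiple of $2^{p+1}$, and the intervals $(a,a+2^p]$ are disjoint. Indices $i$ that share an increment select different blocks of it. So the $p$th vector has squared norm at most $\sum_jw_j$.
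\end{proof}

We also use the energy identity behind the Ostrowski--Reich theorem \cite{young}. If $H=H^\top$ and $Mu+Hv=e$, then
\begin{equation}\label{eq:energy}
v^\top Hv-(v+u)^\top H(v+u)=u^\top(M+M^\top-H)u-2u^\top e .
\end{equation}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{lem:lin}}

Clearly $\norm H\le L\le\sigma K$. Apply Lemma \ref{lem:chain} to $g_k=H(u^{\le k},0)$ and $w_j=L^2\norm{u^j}^2$. It gives $\norm{(\chi H_{\rm diag}+H_{\rm low})u}\le\ell L\norm u$, so $\norm M\le\alpha+\ell L\le\sigma K$. Next, $M+M^\top-H=2\alpha I+(2\chi-1)H_{\rm diag}$. This is at least $(2\sigma-L)I\succeq\sigma I$ for CGD and CPP, and it equals $H_{\rm diag}\succeq\sigma I$ for CEM.

For part 2, let $z_k,z_k'$ be the intermediate points of the two sweeps. They lie in $\BB_{\tilde x}(\sqrt2R)$. Put $U=\norm v+\norm{v^+}$ and $u_k=z_k-z'_k$, so $\norm{u_k}\le U$. Define
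\[
g_k=\nabla f(z_k)-\nabla f(z_k')-Hu_k=G_ku_k,\qquad G_k=\int_0^1\big(\nabla^2f(z_k'+su_k)-H\big)\,ds .
\]
Subtracting the two instances of \eqref{eq:opt} gives $M(v^+-v)+Hv=-g$, with $g$ as in Lemma \ref{lem:chain}. We have $\norm{G_k}\le\sqrt2\rho R$ and $\norm{G_b-G_a}\le\frac\rho2(\norm{z_b-z_a}+\norm{z_b'-z_a'})$. Hence
\[
\norm{g_b-g_a}^2\le6\rho^2R^2\norm{u_b-u_a}^2+\tfrac34\rho^2U^2\big(\norm{z_b-z_a}^2+\norm{z_b'-z_a'}^2\big).
\]
The right side is a sum over the blocks $j\in(a,b]$. For $(a,b)=(0,m)$ it is at most $12\rho^2R^2U^2$. Therefore $\norm g\le\norm{g_0}+\sqrt{12}\,\ell\rho RU\le5\ell\rho RU$. Reversing the order replaces $H_{\rm low}$ by its transpose. \qed

\subsection{Proof of Theorems \ref{thm:sym} and \ref{thm:main}}

By Lemma \ref{lem:decrease}, each pass through the first branch of Algorithm \ref{alg} lowers $f$ by at least $\epsilon^2/(2\sigma K^2)$. There are at most $2K^2T_0$ such passes. Each pass through the second branch, except the last, lowers $f$ by at least $\ufun/2$. There are at most $1+2\Delta_f/\ufun$ of these, and each uses $O(\utime)$ sweeps. Since $\utime\le2\Lambda/\gamma\le2\Lambda T_0$, the choices \eqref{eq:para} give
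\[
\utime\Big(1+\frac{2\Delta_f}{\ufun}\Big)=O\Big(\utime+\frac{K^4\ell^2\rho^2\utime^4\Delta_f}{\sigma^3}\Big)=O(K^4\ell^2\Lambda^4T_0).
\]
This bounds the total number of sweeps. Substituting $\Lambda$ gives the two stated bounds. For Theorem \ref{thm:main} we use $\log K\le\iota$ and $\log\ell=O(\sqrt\iota)$.

Every $\tilde x$ satisfies $\norm{\nabla f(\tilde x)}\le\epsilon$ by Lemma \ref{lem:decrease}. So the output can be wrong only if the event in Lemma \ref{lem:escape} fails in a pass to which that lemma applies. We have $\uspace/r=O(K^2\ell\utime^2)$. A union bound shows that the failure probability is
\[
O\big(\sqrt d\,K^6\ell^3\Lambda^5T_0^2\,e^{-\iota}\big).
\]
Both choices of $\Lambda$ satisfy $\Lambda^5\le K^{O(1)}e^{\iota/2}$, and $\ell\le d$. The probability is therefore at most $\delta$ when $c$ is large enough. \qed

\subsection{Proof of Lemma \ref{lem:decrease}}

The update of block $i$ lowers $f$ by at least $\frac\sigma2\norm{y^i-x^i}^2$. This follows from $L$-smoothness for CGD, from comparison with $u=x^i$ for CPP, and from strong convexity for CEM. Summing over $i$ proves the first claim. For the second, apply Lemma \ref{lem:chain} to $g_k=\nabla f(z_k)$ and $w_j=L^2\norm{y^j-x^j}^2$. By \eqref{eq:opt} we have $g=-\alpha(y-x)$, so $\norm{\nabla f(x)}\le(\alpha+\ell L)\norm{y-x}$. \qed

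\subsection{Proof of Lemma \ref{lem:growth}}

Suppose that $\norm{v_t}\le e^\iota$ for all $t\le\utime$. Put $u_t=v_{t+1}-v_t$ and $e_t=Mu_t+Hv_t$. For $a\in(0,1]$ define
\[
W(a)^2=a\sum_{t=0}^{\utime}(1+a)^{-2t}\norm{v_t}^2 .
\]
Summing the geometric series gives $W(a)\le2e^\iota$. We will contradict this.

\paragraph{Step 1: initial growth.} We claim that for every integer $1\le\tau\le\utime$,
\begin{equation}\label{eq:init}
Y:=\sum_{t=0}^\tau\norm{v_t}^2\ge\frac{\gamma\tau^2}{16K^2},\qquad\text{and hence}\qquad W(1/\tau)\ge\frac{\sqrt{\gamma\tau}}{4eK}.
\end{equation}
If $12Y/\utime^2>\gamma/2$, then $Y>\gamma\tau^2/24$ and the claim holds. Otherwise $3\sum_{t<\tau}\norm{e_t}^2\le12Y/\utime^2\le\gamma/2$. Let $q_t=-v_t^\top Hv_t$. By \eqref{eq:energy} and $\norm{Hv_t}\le K\norm{u_t}+\norm{e_t}$,
\[
q_{t+1}-q_t\ge\tfrac12\norm{u_t}^2-2\norm{e_t}^2\ge\frac{\norm{Hv_t}^2}{4K^2}-3\norm{e_t}^2 .
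\]
So $\tilde q_t=q_t-3\sum_{s=t}^{\tau-1}\norm{e_s}^2$ satisfies $\tilde q_0\ge\gamma/2$ and $\tilde q_{t+1}\ge\tilde q_t+\norm{Hv_t}^2/(4K^2)$. In particular,
\[
0<\tilde q_t\le q_t\le\norm{v_t}\norm{Hv_t}\le K\norm{v_t}^2 .
\]
It follows that $\tilde q_{t+1}\ge\tilde q_t(1+y_t)$, where $y_t=\tilde q_t/(4K^2\norm{v_t}^2)\le1$. Therefore
\[
\frac1{\tilde q_t}-\frac1{\tilde q_{t+1}}\ge\frac{y_t}{2\tilde q_t}=\frac1{8K^2\norm{v_t}^2}.
\]
Summing gives $\sum_{t<\tau}\norm{v_t}^{-2}\le16K^2/\gamma$. The Cauchy--Schwarz inequality now gives \eqref{eq:init}.

\paragraph{Step 2: high frequencies are small.} We begin with a discrete form of the standard resolvent bound for an accretive operator times a self-adjoint one \cite{akm}. Let $Q(z)=(z-1)M+H$. For $|\varphi|\le\pi$,
\[
e^{-i\varphi/2}Q(e^{i\varphi})=2i\sin(\varphi/2)\,(M-H/2)+\cos(\varphi/2)\,H .
\]
For a complex unit vector $y$, the number $y^*Hy$ is real and $\operatorname{Re}y^*(M-H/2)y\ge1/2$. Taking imaginary parts gives $\norm{Q(e^{i\varphi})y}\ge|\sin(\varphi/2)|\ge|\varphi|/\pi$. Moving to radius $1+a$ changes $Q$ by at most $aK$ in norm. Thus
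\begin{equation}\label{eq:resolvent}
\norm{Q((1+a)e^{i\varphi})^{-1}}\le2\pi/|\varphi|\qquad\text{for }2\pi Ka\le|\varphi|\le\pi .
\end{equation}
We call this range of $\varphi$ the high arc, and its complement the low arc.

Let $\hat v(z)=\sum_{t=0}^{\utime}v_tz^{-t}$ and $\hat e(z)=\sum_{t=0}^{\utime-1}e_tz^{-t}$. Comparing coefficients,
\[
Q(z)\hat v(z)=\big[zMv_0+z^{-\utime}(H-M)v_{\utime}\big]+\hat e(z).
\]
Write $\norm\cdot_a$ for the $L^2$ norm on the circle $|z|=1+a$ with respect to $d\varphi/2\pi$. By Parseval's identity, $W(a)=\sqrt a\,\norm{\hat v}_a$ and $\norm{\hat e}_a\le3\norm{\hat v}_a/\utime$.

From now on assume $2\iota/\utime\le a\le1/B$. Then $(1+a)^{-\utime}\le e^{-\iota}$, so the bracket has norm at most $4K$ on the circle. Integrating \eqref{eq:resolvent} and using $K\ge2$,
\begin{equation}\label{eq:high}
\sqrt a\,\norm{\hat v\,\mathbf 1_{\rm high}}_a\le4K\sqrt{\frac2K}+\frac{3W(a)}{Ka\utime}\le4K+\frac{2W(a)}{a\utime}.
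\end{equation}

\paragraph{Step 3: comparing two scales.} Consider the filter $b(z)=(z-1)/(z-1+Ba)$. For $|z|\ge1$ its denominator has modulus at least $Ba$, so $|b|\le2$. On the low arc, $|z-1|\le a+2\pi Ka\le7Ka$, so $|b|\le1/8$. On the circle $|z|=1+Ba$ we have $|1/b|\le1+Ba/|z-1|\le2$.

For an integer $k\ge0$, the function $b^k\hat v$ is a power series in $z^{-1}$ that converges for $|z|\ge1$. Its $L^2$ norm on a circle is therefore nonincreasing in the radius. Hence
\[
\norm{\hat v}_{Ba}\le2^k\norm{b^k\hat v}_{Ba}\le2^k\norm{b^k\hat v}_a\le4^{-k}\norm{\hat v}_a+4^k\norm{\hat v\,\mathbf 1_{\rm high}}_a .
\]
If also $a\utime\ge2\cdot16^k$, then \eqref{eq:high} yields
\begin{equation}\label{eq:scales}
W(Ba)\le\sqrt B\,\big(2\cdot4^{-k}W(a)+4^{k+1}K\big).
\end{equation}

\paragraph{Step 4: iteration.} Let $p=\lceil\sqrt{\iota/\log B}\rceil$, so that $\gamma\utime\ge B^{5p+16}$. Choose $k$ with $B^{p+1}\le4^k\le B^{p+2}$. Put $\tau=\lceil B^{2p+10}/\gamma\rceil$ and $a_j=B^{-j}/\tau$ for $0\le j\le p$. Then
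\[
a_j\utime\ge B^{2p+5}\ge\max\{2\iota,\,2\cdot16^k\},
\]
so \eqref{eq:scales} applies with $a=a_j$ for $1\le j\le p$. By \eqref{eq:init}, $W(a_0)\ge B^{p+4}\ge2\sqrt B\,4^{k+1}K$. Whenever $W(a_{j-1})\ge B^{p+4}$, inequality \eqref{eq:scales} gives
\[
W(a_j)\ge\frac{4^k}{4\sqrt B}\,W(a_{j-1})\ge B^p\,W(a_{j-1}).
\]
By induction, $W(a_p)\ge B^{p^2}B^{p+4}>2e^\iota$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:escape}}

We first prove the counterpart of Lemma \ref{lem:growth} for symmetric sweeps.

\begin{lemma}[Exponential growth]\label{lem:symgrowth}
Let $K,\gamma,H,M$ be as in Lemma \ref{lem:growth}, with $\lambda_{\min}(H)\le-\gamma$. Let $\iota\ge\log(5K)$, $\utime\ge4K^2\iota/\gamma$ and $\nu=1/(2000K^2\utime)$. There is a unit vector $v_0$ with the following property. If, for all integers $0\le t<\utime$,
\begin{align*}
\norm{M(v_{t+1/2}-v_t)+Hv_t}&\le\nu(\norm{v_t}+\norm{v_{t+1/2}}),\\
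\norm{M^\top(v_{t+1}-v_{t+1/2})+Hv_{t+1/2}}&\le\nu(\norm{v_{t+1/2}}+\norm{v_{t+1}}),
\end{align*}
then $\norm{v_{\utime}}>e^\iota$.
\end{lemma}

\begin{proof}
Fix $t$ and call the two residual vectors $e_1,e_2$. Put $E=\norm{e_1}+\norm{e_2}$, $U=\norm{v_t}+\norm{v_{t+1}}$ and $G=M+M^\top-H\succeq I$. Subtracting the residuals gives
\[
M^\top(v_{t+1}-v_t)=G(v_{t+1/2}-v_t)+e_2-e_1 .
\]
Thus $\norm{v_{t+1/2}}\le(1+K)U+E$. Since $E\le\nu(U+2\norm{v_{t+1/2}})$, we get $E\le7K\nu U$. Multiply the last display by $MG^{-1}$ and put $\tilde M=MG^{-1}M^\top\succeq0$. This gives
\[
\norm{\tilde M(v_{t+1}-v_t)+Hv_t}\le(1+K)E\le11K^2\nu U .
\]
The matrix $N=\tilde M-H/2=(M-G/2)G^{-1}(M-G/2)^\top+G/4$ satisfies $I/4\preceq N\preceq2K^2I$. Put $w_t=N^{1/2}v_t$ and $P=\frac12N^{-1/2}HN^{-1/2}$. Then $P\succeq-I$ and
\[
(I+P)w_{t+1}=(I-P)w_t+g_t,\qquad\norm{g_t}\le\nu'(\norm{w_t}+\norm{w_{t+1}}),\qquad\nu'=\frac1{32\utime}.
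\]
Also $\lambda_{\min}(P)\le-\beta$ for $\beta=\gamma/(4K^2)$. Choose $v_0$ so that $w_0$ is an eigenvector for $\lambda_{\min}(P)$.

Let $y_t$ be the norm of the projection of $w_t$ onto the eigenspaces of $P$ with eigenvalues at most $-\beta$. Let $z_t$ be the norm of the remainder. With $\zeta=(1+\beta)/(1-\beta)$,
\[
y_{t+1}\ge\zeta y_t-2\norm{g_t},\qquad z_{t+1}\le\zeta z_t+2\norm{g_t}.
\]
Suppose $z_t\le(t/\utime)y_t$, which holds for $t=0$. Then $z_{t+1}\le(t/\utime)y_{t+1}+4\norm{g_t}$. Both $\norm{w_t}$ and $\norm{w_{t+1}}$ are at most $2y_{t+1}+4\norm{g_t}$, so $\norm{g_t}\le8\nu'y_{t+1}$. It follows that $z_{t+1}\le((t+1)/\utime)y_{t+1}$ and $y_{t+1}\ge\zeta y_t/(1+16\nu')$. By induction, $y_{\utime}\ge e^{2\beta\utime-1/2}\norm{w_0}$. Hence $\norm{v_{\utime}}\ge e^{2\iota-1/2}/(\sqrt8K)>e^\iota$.
\end{proof}

We now prove Lemma \ref{lem:escape} by the coupling argument of \cite{jin2021,hz}. Call $x\in\BB_{\tilde x}(r)$ \emph{stuck} if $f(x)-f(S^{\utime}(x))<\ufun$. Every $x$ in this ball has $f(x)\le f(\tilde x)+\epsilon r+Lr^2/2\le f(\tilde x)+\ufun/2$. So it suffices to bound the probability of the stuck set.

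The run from a stuck point has at most $2\utime$ sweeps. By Lemma \ref{lem:decrease} and the Cauchy--Schwarz inequality, its length is at most $\sqrt{4\utime\ufun/\sigma}=\uspace/2$. Since $r\le\ufun/(4\epsilon)\le\uspace/2$, the run stays in $\BB_{\tilde x}(\uspace)$.

Take $H$ and $M$ from Lemma \ref{lem:lin} and divide both by $\sigma$. In the cyclic case let $v_0$ be a unit eigenvector for $\lambda_{\min}(H)$. In the symmetric case take $v_0$ from Lemma \ref{lem:symgrowth}. Suppose that $x$ and $x+sv_0$ are both stuck, with $s>0$. By Lemma \ref{lem:lin}, the difference of their runs, divided by $s$, satisfies the hypothesis of Lemma \ref{lem:growth} or \ref{lem:symgrowth}, because $5\ell\rho\uspace/\sigma=1/(2000K^2\utime)$. Hence $se^\iota<2\uspace$.

Every line parallel to $v_0$ therefore meets the stuck set in length at most $2\uspace e^{-\iota}$. By Fubini's theorem, the probability of this set is at most
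\[
2\uspace e^{-\iota}\,\frac{\mathrm{Vol}(\BB_0^{d-1}(r))}{\mathrm{Vol}(\BB_0^d(r))}\le2\sqrt d\,(\uspace/r)\,e^{-\iota}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We normalize so that $\alpha+\chi h=1$. For CEM take $h=1$. For CGD and CPP take $h=\eta/10$ and use the step size $1/\alpha$, where $\alpha=1-\chi h$. We construct $f$ with $\norm{\nabla^2f}\le5h$, and for CEM with block strong convexity $h/2$. Dividing $f$ by $5$ for CEM, or by $\alpha\eta$ otherwise, then gives the parameters in the theorem and leaves the iterates unchanged. Implied constants depend only on $h$.

\paragraph{The function.} Let $n=\lfloor c_1\sqrt{\log d}\rfloor$ for a small constant $c_1>0$. Put $T=\lfloor2^{n/7}\rfloor$ and $\kappa=2^{-n/2}$. Take $Z$, $D$ and $E_t$ from Lemma \ref{lem:control}. Let $H\in\RR^{3D\times3D}$ be the blockwise direct sum of the matrices that Lemma \ref{lem:fragile} assigns to the summands of $Z$. With $M=I+H_{\rm low}$ and $J=I-M^{-1}H$, we have
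\[
JV=VZ,\qquad|Jv|_*\le\varrho|v|_*,\qquad\lambda_{\min}(H)\le-\mu_0/3 .
\]
The norms of $M$, $M^{-1}$ and $J$ are $O(1)$.

The variables are $v=(v^1,v^2,v^3)\in\RR^{3D}$, registers $w=(w^{(0)},\dots,w^{(T)})$ with $w^{(k)}\in\RR^D$, two clock variables $s,s'\in\RR$, and padding $u$ that fills the remaining coordinates. There are $e^{O(n\log n)}=d^{o(1)}$ coordinates outside $u$. Fix the following smooth functions of one variable, independently of $d$.
\begin{itemize}
\item $\phi_1$ equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.
\item $\phi_2$ has compact support and equals $1$ on $[0,1]$.
\item $\phi_3$ has compact support and $\phi_3(s)=s$ on $[-1,2]$.
\item $\psi$ vanishes on $[0,1]$, satisfies $0\le\psi''\le2$, and has $\psi''=2$ on $[2,\infty)$.
\end{itemize}
Define
\begin{align*}
b_t(v,w)&=\kappa\langle v^1,w^{(t+1)}\rangle+\kappa^{-1}\langle v,MVE_tw^{(t)}\rangle,\\
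f&=\tfrac12v^\top Hv+h\psi(\norm v)+\tfrac h2\big(\norm w^2+\norm u^2+(s-s')^2\big)\\
&\qquad-\frac{2-h}T\phi_3(s)-\phi_2(\norm v^2+\norm w^2)\sum_{t=0}^{T-1}\phi_1(Ts-t)\,b_t(v,w).
\end{align*}
The initial point has $s'=-1/(hT)$ and all other variables zero.

The bilinear forms $b_t$ have norm $O(\kappa)$, and the bumps $\phi_1(Ts-t)$ have disjoint supports. So the last line of $f$ and its first three derivatives are uniformly $O(1/T+\kappa T^3)=o(1)$ in operator norm. The function $\psi(\norm v)$ is convex. Its Hessian has norm at most $2$ and is $O(1)$-Lipschitz. Since $H\succeq-hI$ and $\psi(t)\ge(t-2)_+^2$, the first line of $f$ is at least $-4h$. For large $d$ we conclude that $\norm{\nabla^2f}\le5h$, $\rho=O(1)$ and $f(x_0)-\inf f=O(1)$.

We first use the five blocks
\[
(v^1,s',u),\qquad v^2,\qquad v^3,\qquad w,\qquad s,
\]
in this order. Since $H_{\rm diag}=hI$, the function $f$ is $h/2$-strongly convex in each of them.

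\paragraph{The noise.} The padding $u$ does not interact with the other variables. Let $\omega=d^{-1/8}$. By Markov's inequality, with probability at least $1-Td^{o(1)}d^{-1/2}\omega^{-2}\ge1-d^{-1/5}$, the part of $\xi_t$ outside $u$ has norm at most $\omega$ for every $t<T$. We assume this event.

\paragraph{A linear model of the run.} Consider the run with the same values of $\xi_t$ in which sweep $t$ is applied to the quadratic
\[
f_t=\tfrac12v^\top Hv+\tfrac h2\big(\norm w^2+\norm u^2+(s-s')^2\big)-\frac{2-h}Ts-b_t(v,w).
\]
Each diagonal block of $\nabla^2f_t$ is $hI$, and $\alpha+\chi h=1$. By \eqref{eq:opt}, all three updates reduce to a block gradient step of size one.

The clock updates are $s'\leftarrow(1-h)s'+hs$, followed by $s\leftarrow(1-h)s+hs'+(2-h)/T$. Without noise, after $t$ sweeps we have $s=t/T$ and $s'=s-1/(hT)$. These updates do not expand deviations in the maximum norm. So $|s-t/T|\le T\omega$ both before and after adding $\xi_t$.

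The register $w^{(k)}$ does not appear in $b_t$ for $t<k-1$. Until sweep $k-1$ it only collects noise and shrinks by the factor $1-h$, so its norm is at most $T\omega$. In sweep $k-1$ it gains $\kappa v_k^1$, where $v_k$ is the value of $v$ after $k$ sweeps. Thus, when $v$ is updated in sweep $t$,
\[
w^{(t)}=\kappa v_t^1+O(T\omega),\qquad w^{(t+1)}=O(T\omega).
\]
This includes $t=0$, because $v_0=0$. Writing $\xi_t^v$ for the $v$-part of $\xi_t$, the update of $v$ is
\begin{align*}
v_{t+1}&=J(v_t+\xi_t^v)+\kappa^{-1}VE_tw^{(t)}+\kappa M^{-1}(w^{(t+1)},0,0)\\
&=Jv_t+VE_tv_t^1+O(T\omega).
\end{align*}
The seminorm $|\cdot|_*$ vanishes on the range of $V$. Hence $|v_{t+1}|_*\le\varrho|v_t|_*+O(T\omega)$, and so $v_t=Vv_t^1+O(T\omega)$ for all $t\le T$. Using $JV=VZ$ and taking the first block,
\[
v^1_{t+1}=(Z+E_t)v_t^1+O(T\omega).
\]
Lemma \ref{lem:control} gives $\norm{v_t}\le e^{O(n^2)}\omega$ for $t\le T$. Each sweep increases $\norm w$ by $O(\omega+\norm{v_t}+\norm{v_{t+1}})$, so $\norm w\le e^{O(n^2)}\omega$ as well.

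\paragraph{The true run.} Choose $c_1$ small enough and $d$ large. Then all points of the model run, including the intermediate ones, have $\norm v^2+\norm w^2<1$, and the clock error is less than $1/(4T)$. While the first four blocks are updated in sweep $t$, the function $f$ therefore coincides with $f_t$ near the points involved. Moreover, $\partial_sf=\partial_sf_t$ at both the old and the new value of $s$. So the model run satisfies \eqref{eq:opt} for $f$. These equations have a unique solution, by block strong convexity, and thus the model run is the true run.

At each of its points, $\nabla^2f$ has $H$ as a principal submatrix, so $\lambda_{\min}(\nabla^2f)\le-\mu_0/3$. After the rescaling above, none of these points is $\epsilon_0$-second-order stationary if $\epsilon_0$ is a small enough constant. Finally, $T\ge\exp(c_0\sqrt{\log d})$ for a suitable $c_0>0$.

\paragraph{Other numbers of blocks.} For $5<m\le d$, split the five blocks into consecutive smaller ones. This preserves block strong convexity. It does not change the model run, because the five diagonal blocks of $\nabla^2f_t$ equal $hI$. For CGD with $m=4$ or $m=3$, merge the last two or three blocks. The updates of $v^3$, $w^{(t+1)}$ and $s$ in sweep $t$ use no newly updated value from these blocks, so they are unchanged. Only the update of $w^{(t)}$ can change. It obeys the same bound as before, and that register is never read again. \qed

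\subsection{Proof of Lemma \ref{lem:fragile}}

Write $Z=Z_\mu$. For $\Sigma=\operatorname{diag}(1,4^{-1},\dots,4^{1-n})$ we have $\Sigma^{-1}\mathsf N\Sigma=\mathsf N/4$. Hence $\norm{\Sigma^{-1}Z\Sigma}\le1+\mu/(1-\theta/4)$, which gives part 1.

Let $p$ be the unit vector proportional to $(1,2^{-1},\dots,2^{1-n})$. Then $\norm{\mathsf Np-p/2}\le2^{-n}$, and
\[
Ap-\frac p{1-\theta/2}=\frac\theta{1-\theta/2}\,A\,(\mathsf Np-p/2)
\]
has norm at most $2^{-n}$. So $F_\mu=(\zeta_\mu p-Zp)p^\top$ satisfies part 2.

For part 3, all $O(\cdot)$ terms are in operator norm and uniform in $n$. Consider the equation
\begin{equation}\label{eq:lyap}
PA^{-1}+A^{-\top}P+\mu P=(6-3h)I .
\end{equation}
Its left side is $(2+\mu)P-\theta(P\mathsf N+\mathsf N^\top P)$. A Neumann series gives a symmetric solution $P=(3-3h/2)I+O(\theta+\mu)$. Define
\[
X=PA^{-1}-(1-h)Z^{-1}-2I,\quad Y=-hI-X-\mu A^\top,\quad U=X+\mu A^\top-(1-h)\mu AZ^{-1},
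\]
and
\[
H=\begin{pmatrix}hI&X^\top&Y^\top\\X&hI&U^\top\\Y&U&hI\end{pmatrix},\qquad M=I+H_{\rm low}.
\]
The identity $JV=VZ$ is equivalent to $HV+\mu MVA=0$. The three block rows of this matrix are
\begin{align*}
&hI+X^\top+Y^\top+\mu A,\\
&X+X^\top+hI+\mu(X+2I)A-(1-h)\mu(AZ^{-1})^\top,\\
&(Y+U)Z+hI+\mu A .
\end{align*}
The first vanishes by the definition of $Y$. The third vanishes because $Y+U=-hI-(1-h)\mu AZ^{-1}$. In the second, substitute $X$ and use $Z^{-1}+\mu AZ^{-1}=I$ and $AZ=ZA$. The result is the difference of the two sides of \eqref{eq:lyap}, which is zero.

Each of $X,Y,U$ equals $-\frac h2I+O(\theta+\mu)$. So $H=H_0+O(\theta+\mu)$, where $v^\top H_0v=\frac h2|v|_*^2$ and $0\preceq H_0\preceq\frac{3h}2I$. For small $\theta$ and $\mu_*$ this gives $-hI\preceq H\preceq2hI$. It also gives
\[
V^\top HV=-\mu V^\top MVA=-\mu\big((3-3h/2)I+O(\theta+\mu)\big)\preceq-\mu I ,
\]
and hence $\lambda_{\min}(H)\le-\mu/3$.

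Let $J_0$ be the sweep matrix of $H_0$. By \eqref{eq:energy},
\[
\tfrac h2\big(|v|_*^2-|J_0v|_*^2\big)=(2-h)\norm{J_0v-v}^2,
\]
which is positive unless $H_0v=0$. The matrix $J_0$ is a fixed $3\times3$ matrix tensored with $I_n$. It therefore contracts $|\cdot|_*$ by a factor less than one that depends only on $h$. Now $J$ preserves the range of $V$, and $J=J_0+O(\theta+\mu)$. On the orthogonal complement of that range, $|v|_*=\sqrt3\norm v$. So $J$ also contracts $|\cdot|_*$ when $\theta$ and $\mu_*$ are small. \qed

\subsection{Proof of Lemma \ref{lem:control}}

Put $\lambda_s=1/(1-\theta/4)$ and $\lambda_f=1/(1-\theta/2)$, so $\lambda_f-\lambda_s>\theta/4$. Choose an integer $q\ge1$ with $2^{-1/q}\lambda_f>\lambda_s+\theta/8$. Then choose $\mu_0\le\mu_*$ so small that
\begin{equation}\label{eq:rates}
\log(1+2^{-1/q}\lambda_f\mu)\ge(\lambda_s+\theta/8)\mu\qquad(0<\mu\le\mu_0).
\end{equation}
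For the levels $j=0,\dots,qn$ define
\[
\mu_j=2^{-j/q}\mu_0,\qquad\tau_j=2^{\lfloor j/q\rfloor}\Big\lceil\frac{80n}{\theta\mu_0}\Big\rceil .
\]
Then $40n/\theta\le\mu_j\tau_j\le\mu_0\tau_0=O(n)$.

\paragraph{The schedule.} Build a rooted tree of depth $qn$. Each node has a parity in $\{0,1\}$, and each non-leaf node has $n$ children of each parity. A node at level $j$ carries a state in $\RR^n$ and the matrix $Z_{\mu_j}$. Let $Z$ be the direct sum of these matrices. Its size is $D\le n(2n)^{qn+1}$.

Step $t$ is the transition from $a_t$ to $a_{t+1}$. A node at level $j$ divides the steps into intervals $[k\tau_j,(k+1)\tau_j)$. It \emph{serves} in the intervals for which $k$ has its parity, and it \emph{rests} in the others. We have $\tau_{j+1}\in\{\tau_j,2\tau_j\}$. So exactly $n$ children serve throughout any resting interval of their parent. Also, a serving interval of a child contains at most one resting interval of its parent.

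The matrix $E_t$ is the sum of three kinds of terms.
\begin{enumerate}
\item \emph{Amplify.} While a level-$j$ node serves, add $F_{\mu_j}$ to its matrix.
\item \emph{Copy.} Let $a$ be the state of a non-leaf level-$j$ node at the start of a resting interval, with coordinates $a(i)$. In the first step of the interval, add $2^{-n}a(i)\,p$ to its $i$th serving child.
\item \emph{Cancel.} Let $c_1,\dots,c_n$ be the states of these children before the last step of the same interval. In that step, add to the node
\[
-2^n\,\zeta_{\mu_{j+1}}^{\,2-\tau_j}\,Z_{\mu_j}^{\tau_j}\,(p^\top c_1,\dots,p^\top c_n)^\top .
\]
\end{enumerate}
The first two maps have norm at most $2^{-n}$. By Lemma \ref{lem:fragile}, \eqref{eq:rates} and $\zeta_\mu\le2$, the third has norm at most
\[
4\cdot8^ne^{-\theta\mu_j\tau_j/8}\le4\cdot8^ne^{-5n}\le2^{-n}.
\]
Maps of the same kind have disjoint inputs and disjoint outputs. Hence $\norm{E_t}\le3\cdot2^{-n}$.

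\paragraph{The cancellation.} Before the last step of the resting interval, the copied signal contributes exactly $2^{-n}\zeta_{\mu_{j+1}}^{\tau_j-2}a(i)\,p$ to $c_i$. The third map turns these contributions into $-Z_{\mu_j}^{\tau_j}a$. This cancels the free evolution of $a$. A resting node receives nothing from its own parent. At the end of the interval, its state thus consists only of the errors it received during the interval and the image of the remaining content of its serving children.

\paragraph{The bounds.} Since $\norm{Z_\mu},\norm{Z_\mu+F_\mu}\le1+3\mu$, a node's own matrix amplifies any vector by at most $\Gamma=e^{3\mu_0\tau_0}=e^{O(n)}$ over one interval. The errors that a node receives up to time $T$ have total norm at most $\omega'=2^n\omega$.

Let $R_j$ be the largest norm of a level-$j$ state at the start of a serving interval, up to time $T$. We have $R_{qn}=0$, because $\tau_{qn}>T$ and $a_0=0$. The remaining content of a serving child at level $j+1$ has norm at most $\Gamma(R_{j+1}+\omega')$. The cancellation therefore gives
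\[
R_j\le\Gamma\omega'+2^{-n}\sqrt n\,\Gamma(R_{j+1}+\omega')\le\Gamma(R_{j+1}+2\omega').
\]
By induction from the leaves, $R_j+\omega'\le(3\Gamma)^{qn}\omega'$ for every $j$.

Let $R_j'$ be the largest norm of a level-$j$ state at any time up to $T$, with $R'_{-1}=0$. Between time $0$ or the latest start of a serving interval and the present, fewer than two full intervals have elapsed. In that period the node has received at most one copy from its parent and no cancellation term. So
\[
R_j'\le\Gamma^2(R_j+R'_{j-1}+\omega').
\]
By induction from the root, $R_j'\le(2\Gamma^2)^{qn+1}(3\Gamma)^{qn}\omega'=e^{O(n^2)}\omega$. Finally, $\norm{a_t}\le\sqrt D\max_jR_j'\le e^{O(n^2)}\omega$. \qed

\end{document}
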